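# A Short Proof of Sharp Asymptotic Minimaxity for Multiple Testing Using Horseshoe-Type Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Ghosh and Chakrabarti (2025) showed that multiple testing rules induced by horseshoe-type priors attain the sharp minimax risk in the sparse Gaussian sequence model. Their result covers two losses, the classification loss and FDP + FNP, and three treatments of the global shrinkage parameter: deterministic tuning, empirical Bayes and full Bayes. We give one short, self-contained proof of all six cases. Each test is decided by the sign of a single integral, and an elementary inequality for the integrand places the rule between two hard-thresholding rules whose thresholds equal $\sqrt{2\log(n/q_n)}+o(1)$. Both risks then follow from a binomial calculation. The argument uses no posterior concentration inequality and no monotonicity in the global parameter. It also relaxes the polylogarithmic bound on the number $q_n$ of signals in the adaptive cases to $\log q_n=o(\sqrt{\log n})$.

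***Keywords:*** Multiple testing, Global–local priors, Horseshoe, Minimaxity, Classification loss, False discovery rate.

## 1 Introduction

Many large-scale studies ask which few of a great number of measured effects are real. Since Benjamini and Hochberg (1995), the usual safeguard in such studies has been control of the false discovery rate (FDR). A procedure can control the FDR and still find nothing, so a theory of optimality must also charge for missed signals. Two standard ways of doing so are to count misclassified hypotheses, and to add the false non-discovery rate (FNR) to the FDR.

The minimax theory for these criteria is now precise. Arias-Castro and Chen (2017) found, to first order, the signal size at which thresholding rules begin to succeed under FDR + FNR, and Butucea et al. (2018) studied the classification loss. Abraham, Castillo and Roquain (2024) determined the limiting minimax risk across the transition for both criteria.

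On the Bayesian side, Carvalho, Polson and Scott (2010) proposed declaring a signal when the horseshoe posterior mean retains more than half of the observation. Datta and Ghosh (2013), Ghosh et al. (2016) and Ghosh and Chakrabarti (2017) analysed the Bayes risk of this rule and its relatives under a two-group model. Salomond (2017) bounded their maximum FDR + FNR. Paul, Ghosh and Chakrabarti (2025), henceforth PGC, showed that they attain the constant of Abraham et al. More recently, Banerjee, Castillo and Villers (2026) proved adaptive sharp minimaxity for a different horseshoe procedure, based on posterior sign probabilities. Our purpose is to simplify the proof of the result of PGC, for which we know of no other proof.

We observe
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $N(0,1)$ errors, and test $H_{0i}:\theta_i=0$ against $H_{1i}:\theta_i\ne0$ for every $i$. The number $q_n$ of non-zero means satisfies $q_n\to\infty$ and $q_n/n\to0$ throughout. The tests are built from the prior under which, independently over $i$ given $\tau$,
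$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\ \text{ has density }\ Kt^{-a-1}L(t),\quad t>0.\tag{2}$$
The case $a=1/2$ is called *horseshoe-type*. It includes the horseshoe, Strawderman–Berger and standard double Pareto priors.

PGC take their type I error bound from Ghosh et al. (2016). They derive their type II error bound from a posterior concentration inequality of Ghosh and Chakrabarti (2017), whose auxiliary parameters must then be optimized. The adaptive rules are handled through monotonicity of the posterior shrinkage weight in $\tau$ and a Kullback–Leibler tail bound. The FDR is handled by truncation and Hoeffding's inequality, and the lower bounds come from the minimax theorem of Abraham et al.

Our proof uses none of these results. Its starting point is that the posterior shrinkage weight, a ratio of two integrals, need not be estimated. It only has to be compared with $1/2$, and this comparison is linear in the prior. One pointwise inequality settles it in both directions, uniformly in $\tau$. The three rules then differ only in the interval in which $\tau$ lies.

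Section 2 recalls the minimax benchmark. Section 3 states the results, and Section 4 contains concluding remarks. All proofs are in Section 5.

### 1.1 Notations

For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We use Mills' inequality in the form $2\bar\Phi(s)\le e^{-s^2/2}/s$ for $s>0$. We write
$$r_n=\sqrt{2\log(n/q_n)},\qquad S_\theta=\{i:\theta_i\neq0\}.$$

## 2 Existing Results on the Minimax Risk

A multiple testing rule is a statistic $\psi\in\{0,1\}^n$, where $\psi_i=1$ means that $H_{0i}$ is rejected. Its numbers of false discoveries and missed signals are
$$V=\sum_{i\notin S_\theta}\psi_i,\qquad T=\sum_{i\in S_\theta}(1-\psi_i).$$
The classification loss is $V+T$. The composite loss is the sum of
$$\mathrm{FDP}=\frac{V}{\max\{1,\sum_i\psi_i\}}\qquad\text{and}\qquad \mathrm{FNP}=\frac{T}{\max\{1,|S_\theta|\}},$$
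whose expectations are $\mathrm{FDR}(\theta,\psi)$ and $\mathrm{FNR}(\theta,\psi)$. The beta-min class is
$$\Theta_b=\{\theta\in\mathbb R^n:\ |S_\theta|=q_n,\ \ |\theta_i|\ge r_n+b\ \text{ for all } i\in S_\theta\}.$$

Abraham, Castillo and Roquain (2024) proved that, for fixed $b\in\mathbb R$ and also for $b=b_n\to\infty$, both
$$\inf_\psi\sup_{\theta\in\Theta_b}\frac{\mathbb E_\theta(V+T)}{q_n}
\qquad\text{and}\qquad
\inf_\psi\sup_{\theta\in\Theta_b}\{\mathrm{FDR}(\theta,\psi)+\mathrm{FNR}(\theta,\psi)\}$$
equal $1-\Phi(b)+o(1)$. Hard thresholding at $r_n$ attains this value. Their theorem is the reason for calling a rule with maximum risk $1-\Phi(b)+o(1)$ sharp minimax. We quote it only for this interpretation and do not use it in any proof.

## 3 Theoretical Results

Let $\kappa_i=1/(1+\lambda_i^2\tau^2)$, and define the posterior shrinkage weight
$$m(x,\tau)=\mathbb E(1-\kappa_i\mid X_i=x,\tau).$$
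We impose the same bounds on $L$ as PGC. They also take $L$ to be continuous and slowly varying, which we do not need.

**Assumption 1.** The function $L\geq0$ is measurable, and there are constants $c_0,t_0,M>0$ such that $L(t)\ge c_0$ for $t\ge t_0$ and $L(t)\le M$ for all $t>0$.

We consider the three rules of PGC, in the following settings.

**(S1) Tuned rule.** Here $\psi_i=\mathbf 1\{m(X_i,\tau_n)>1/2\}$, with $\tau_n\asymp q_n/n$.

**(S2) Empirical Bayes rule.** Here $\psi_i=\mathbf 1\{m(X_i,\widehat\tau)>1/2\}$, where
$$\widehat\tau=\max\Big\{\frac1n,\ \frac1{c_2n}\sum_{j=1}^n\mathbf 1\{|X_j|>\sqrt{c_1\log n}\}\Big\},\qquad c_1\ge2,\ c_2\ge1,$$
is the estimator of van der Pas, Kleijn and van der Vaart (2014). We assume that $q_n\ge\log n$ for large $n$ and that $\log q_n=o(\sqrt{\log n})$.

**(S3) Full Bayes rule.** Here $\tau$ has any prior supported on $[1/n,\alpha_n]$, and $\psi_i=\mathbf 1\{\mathbb E(1-\kappa_i\mid\mathbf X)>1/2\}$, where
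$$\mathbb E(1-\kappa_i\mid\mathbf X)=\int m(X_i,\tau)\,\Pi(d\tau\mid\mathbf X).$$
We assume that $\log q_n=o(\sqrt{\log n})$ and $n\alpha_n=o(q_n\sqrt{\log n})$.

**Remark 1.** Each setting contains the corresponding hypotheses of PGC. For the tuned rule they assume $n\tau_n/q_n\to C\in(0,\infty)$. For the empirical Bayes rule they assume $q_n\asymp(\log n)^{\delta_2}$ with $\delta_2>1$. For the full Bayes rule they assume $q_n\asymp(\log n)^{\delta_2}$ with $\delta_2>0$, and $\alpha_n\propto(\log n)^{\delta_3}/n$ with $0<\delta_3<1/2$.

The first proposition is the only place where the form of the prior (2) is used.

**Proposition 1.** *Let $a=1/2$ and let Assumption 1 hold. There are constants $A>0$ and $\tau_0\in(0,1)$ such that, for all $0<\tau\le\tau_0$ and $x\in\mathbb R$:*

*(a) if $x^2\le2\log\dfrac1{A\tau}$, then $m(x,\tau)\le1/2$;*

*(b) if $x^2\ge2\log\dfrac1\tau+4\log\log\dfrac1\tau$, then $m(x,\tau)>1/2$.*

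**Remark 2.** Part (a) is known (Datta and Ghosh, 2013; Ghosh et al., 2016), and we reprove it in a line. That the shrinkage weight changes regime near $\sqrt{2\log(1/\tau)}$ is also well known. For the horseshoe, see van der Pas, Kleijn and van der Vaart (2014) and van der Pas, Szabó and van der Vaart (2017), who split and estimate the same integrals. Han (2026) gives a second-order expansion of the transition point in a study of estimation risk. Lemma 5.1 of Salomond (2017) is a statement of type (b) for a wider class of priors, with a less precise boundary.

What matters here is that the two boundaries for $|x|$ differ by $o(1)$. The inequality used by PGC gives rejection for $x^2>\rho\log(1/\tau)$, for each fixed $\rho>2$ and all $\tau$ below a level depending on $\rho$. Letting $\rho\downarrow2$ therefore calls for a uniformity argument, which part (b) makes unnecessary.

The next proposition reduces all three rules to hard thresholding.

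**Proposition 2.** *Let $a=1/2$, let Assumption 1 hold, and consider any of (S1)–(S3). There are deterministic sequences $s_n^-$ and $s_n^+$ with*
$$s_n^\pm=r_n+o(1),\qquad n\bar\Phi(s_n^-)=o(q_n),\tag{3}$$
*such that the event*
$$G_n=\Big\{\mathbf 1\{|X_i|\ge s_n^+\}\le\psi_i\le\mathbf 1\{|X_i|>s_n^-\}\ \text{ for all } i\Big\}$$
*satisfies $\sup_{\theta:\,|S_\theta|\le q_n}\mathbb P_\theta(G_n^c)\le1/n$ for all large $n$.*

The proof confines $\tau$ to a deterministic interval, a device also used by Ghosh et al. (2016), Salomond (2017) and PGC. The boundaries in Proposition 1 are monotone in $\tau$, so no monotonicity of $m(x,\cdot)$ is required.

### 3.1 Results Based on the Classification Loss

**Theorem 1.** *Consider the model (1) and the prior (2) with $a=1/2$, under Assumption 1. Let $\psi$ be as in any of (S1)–(S3). Then, for every sequence $b=b_n$ that is bounded below,*
$$\frac1{q_n}\sup_{\theta\in\Theta_b}\mathbb E_\theta(V+T)=1-\Phi(b)+o(1).$$

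**Remark 3.** Both a fixed $b\in\mathbb R$ and $b_n\to\infty$ are allowed. By Remark 1, Theorem 1 therefore contains Theorems 1–3 of PGC.

### 3.2 Results Based on the Composite Loss FDP + FNP

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\sup_{\theta\in\Theta_b}\{\mathrm{FDR}(\theta,\psi)+\mathrm{FNR}(\theta,\psi)\}=1-\Phi(b)+o(1).$$
*Moreover, $\sup_{\theta\in\Theta_b}\mathrm{FDR}(\theta,\psi)\to0$.*

**Remark 4.** Theorem 2 contains Theorems 4–6 of PGC. They ask whether the assumption $q_n\asymp(\log n)^{\delta_2}$ in their adaptive results can be relaxed. Theorems 1 and 2 show that it can: for example, $q_n\asymp\exp\{(\log n)^c\}$ is allowed for every $0<c<1/2$.

## 4 Concluding Remarks

A horseshoe-type testing rule is sharp minimax because it behaves like hard thresholding at $\sqrt{2\log(1/\tau)}+o(1)$. This threshold is insensitive to $\tau$. Reducing $\tau$ from $q_n/n$ by a factor $e^{o(r_n)}$ moves it by only $o(1)$. Increasing $\tau$ by a factor $o(r_n)$ still leaves $o(q_n)$ false discoveries on average. Under (S2) and (S3), the data-driven values of $\tau$ fall in this window, so their exact distribution is irrelevant.

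The only lower bound on $\tau$ that we use for the adaptive rules is $1/n$. For this reason our adaptive results, like those of PGC, do not reach polynomial sparsity $q_n\asymp n^c$. That regime requires a value of $\tau$ that tracks $q_n/n$ more closely, such as the marginal maximum likelihood estimator used by Banerjee, Castillo and Villers (2026) for their procedure.

## 5 Proofs

**Proof of Proposition 1.** Let $\tau\le1$ and $y=x^2/2$, and drop the index $i$. Given $1-\kappa=w$, the observation is $N(0,1/(1-w))$, with density $\phi(x)\sqrt{1-w}\,e^{wy}$. The posterior density of $1-\kappa$ is thus proportional to $e^{wy}g(w)$, where $g$ is $\sqrt{1-w}$ times the prior density of $1-\kappa$. Substituting $t=w/\{\tau^2(1-w)\}$ in (2) gives
$$g(w)=K\tau\,w^{-3/2}L\Big(\frac{w}{\tau^2(1-w)}\Big),\qquad0<w<1.$$
Consequently,
$$m(x,\tau)>\tfrac12\quad\Longleftrightarrow\quad H:=\int_0^1(2w-1)e^{wy}g(w)\,dw>0.$$

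Put $w_0=\max\{3/4,\ t_0/(1+t_0)\}$, and let $\gamma>0$ be the prior mean of $(1+\lambda^2)^{-1/2}$. Then
$$\gamma\le\int_0^1g(w)\,dw\le1,\qquad\int_0^1w\,g(w)\,dw\le2KM\tau,\qquad g\ge Kc_0\tau\ \text{ on }[w_0,1).\tag{4}$$
The first statement holds because $\int g$ is the prior mean of $(1+\tau^2\lambda^2)^{-1/2}$. The second and third follow from the upper and lower bounds on $L$.

For $0<w<1$ and $y\ge0$ we have
$$\tfrac12e^{wy}\,\mathbf 1\{w\ge w_0\}-2we^{y/2}-1\ \le\ (2w-1)e^{wy}\ \le\ 2we^y-1.\tag{5}$$
The right inequality follows from $1\le e^{wy}\le e^y$. The left one is clear for $w\ge1/2$, since $w_0\ge3/4$. For $w<1/2$ it follows from $(2w-1)e^{wy}\ge-e^{wy}$ and the convexity bound $e^{wy}\le(1-2w)+2we^{y/2}$.

Integrate (5) against $g$ and use (4). The right inequality gives $H\le4KM\tau e^y-\gamma$, which proves (a) with $A=4KM/\gamma$. The left one gives
$$H\ \ge\ \tau\Big(Kc_0\,\frac{e^y-e^{w_0y}}{2y}-4KMe^{y/2}\Big)-1\ \ge\ \frac{Kc_0}4\cdot\frac{\tau e^y}{y}-1\qquad\text{for } y\ge y_0,$$
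where $y_0\ge1$ is a constant not depending on $\tau$.

Let $z=\log(1/\tau)\ge y_0$. The hypothesis of (b) is $y\ge z+2\log z$. Since $e^y/y$ increases on $[1,\infty)$, it implies
$$\frac{\tau e^y}y\ge\frac{z^2}{z+2\log z}.$$
The right side tends to infinity as $\tau\to0$. Hence $H>0$ for all such $y$ once $\tau$ is small enough, which proves (b). ∎

**Proof of Proposition 2.** Define
$$[\tau_n^-,\tau_n^+]=\begin{cases}[\tau_n,\ \tau_n]&\text{under (S1)},\\ [1/n,\ 2q_n/n]&\text{under (S2)},\\ [1/n,\ \alpha_n]&\text{under (S3)}.\end{cases}$$
Under (S1) and (S3), the rule uses only values of $\tau$ in this interval.

Under (S2), $\widehat\tau$ can leave the interval only if at least $q_n$ null coordinates satisfy $|X_j|>\sqrt{2\log n}$. They do so independently, each with probability at most $1/n$. A union bound over sets of $q_n$ coordinates gives, for large $n$,
$$\mathbb P_\theta\big(\widehat\tau\notin[\tau_n^-,\tau_n^+]\big)\le\binom n{q_n}n^{-q_n}\le\frac1{q_n!}\le e^{-q_n}\le\frac1n.$$

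In all three settings,
$$\log(n\tau_n^-/q_n)=o(r_n),\qquad n\tau_n^+/q_n=o(r_n).\tag{6}$$
Under (S1) both left sides are bounded. Under (S2) and (S3) we have $r_n/\sqrt{2\log n}\to1$, and (6) is immediate from the assumptions.

Since $\log(n\tau_n^-/q_n)\le\log(n\tau_n^+/q_n)\le n\tau_n^+/q_n$, it follows from (6) that $2\log(1/\tau_n^\pm)=r_n^2+o(r_n)$. In particular, $\tau_n^+\le\tau_0$ for large $n$. Define positive $s_n^\pm$, for large $n$, by
$$(s_n^-)^2=2\log\frac1{A\tau_n^+},\qquad(s_n^+)^2=2\log\frac1{\tau_n^-}+4\log\log\frac1{\tau_n^-}.$$
Both squares equal $r_n^2+o(r_n)$, so $s_n^\pm=r_n+o(1)$. Mills' inequality and (6) give
$$2n\bar\Phi(s_n^-)\le An\tau_n^+/s_n^-=o(q_n).$$
This proves (3).

By Proposition 1, for every $\tau\in[\tau_n^-,\tau_n^+]$ we have $m(x,\tau)\le1/2$ when $|x|\le s_n^-$, and $m(x,\tau)>1/2$ when $|x|\ge s_n^+$. Both inequalities are preserved by averaging over $\tau$ in this interval. Thus $G_n$ always holds under (S1) and (S3). Under (S2) it holds whenever $\widehat\tau$ lies in the interval. ∎

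**Proof of Theorem 1.** Let $\theta\in\Theta_b$. All $o(\cdot)$ terms below are uniform in $\theta$. Define
$$U=\#\{i\notin S_\theta:\ |\epsilon_i|>s_n^-\},\qquad D=\#\{i\in S_\theta:\ \operatorname{sgn}(\theta_i)\,\epsilon_i\ge s_n^+-r_n-b\}.$$
These counts involve disjoint sets of errors, so they are independent. By (3) and the Lipschitz continuity of $\Phi$,
$$\mathbb E_\theta U=o(q_n),\qquad D\sim\mathrm{Bin}(q_n,p_n),\qquad p_n=\Phi(b+r_n-s_n^+)=\Phi(b)+o(1).$$
Every index counted by $D$ has $|X_i|\ge|\theta_i|+\operatorname{sgn}(\theta_i)\epsilon_i\ge s_n^+$. Therefore
$$V\le U\quad\text{and}\quad T\le q_n-D\qquad\text{on }G_n.\tag{7}$$
Since $V\le n$, $T\le q_n$ and $\mathbb P_\theta(G_n^c)\le1/n$, we obtain
$$\mathbb E_\theta V\le\mathbb E_\theta U+1=o(q_n),\qquad\frac{\mathbb E_\theta T}{q_n}\le1-p_n+\frac1n=1-\Phi(b)+o(1).$$

For the matching lower bound, take $\theta\in\Theta_b$ with all non-zero coordinates equal to $r_n+b$, which is positive for large $n$. On $G_n$, every signal with $|X_i|\le s_n^-$ is missed. Hence
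$$\frac{\mathbb E_\theta T}{q_n}\ge\Phi(s_n^--r_n-b)-\Phi(-s_n^--r_n-b)-\frac1n=1-\Phi(b)+o(1).$$
We have shown that
$$\sup_{\theta\in\Theta_b}\frac{\mathbb E_\theta V}{q_n}=o(1),\qquad\sup_{\theta\in\Theta_b}\frac{\mathbb E_\theta T}{q_n}=1-\Phi(b)+o(1),\tag{8}$$
and the theorem follows. ∎

**Proof of Theorem 2.** On $\Theta_b$ we have $\mathrm{FNR}(\theta,\psi)=\mathbb E_\theta T/q_n$. By (8), it remains to show that the FDR tends to zero uniformly.

On $G_n$ we have $\mathrm{FDP}\le U/(1+D)$. This is trivial if $V=0$. If $V\ge1$, then (7) shows that there are at least $1+D$ rejections, of which at most $U$ are false. Also,
$$\mathbb E_\theta\frac1{1+D}=\int_0^1\mathbb E_\theta u^D\,du=\int_0^1(1-p_n+p_nu)^{q_n}\,du\le\frac1{q_np_n}.$$
Since $b$ is bounded below, $p_n$ is bounded away from zero for large $n$. The independence of $U$ and $D$ now gives
$$\mathrm{FDR}(\theta,\psi)\le\frac{\mathbb E_\theta U}{q_np_n}+\frac1n=o(1),$$
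uniformly over $\theta\in\Theta_b$. ∎

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* 52. arXiv:2109.13601.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics* 11, 1983–2001.

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* 57, 289–300.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

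Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. *Bayesian Analysis* 8, 111–132.

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Analysis* 12, 1133–1161.

Ghosh, P., Tang, X., Ghosh, M. and Chakrabarti, A. (2016). Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. *Bayesian Analysis* 11, 753–796.

Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

Paul, S., Ghosh, P. and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.

Salomond, J.-B. (2017). Risk quantification for the thresholding rule for multiple testing using Gaussian scale mixtures. arXiv:1711.08705.

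van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electronic Journal of Statistics* 8, 2585–2618.

van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics* 11, 3196–3225.
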